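\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mon}{mon}
\newcommand{\TD}{\operatorname{TD}_{\min}}
\newcommand{\pdim}{\dim_{\pi}}
\newcommand{\DS}{\dim_{\mathrm{DS}}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\cube}{\{0,1\}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
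\newcommand{\cW}{\mathcal W}
\newcommand{\m}{\mathfrak m}

\title{VC-Dimension vs VC-Dimension:\\ An arithmetic dichotomy for the uncertainty principle on the Boolean cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang and Fang proved that every nonzero function $f$ from $\cube^n$ to a field $\F$ satisfies $\VC(\supp(f))+\deg_\F(f)\ge n$. We determine when the degree can be replaced by the VC-dimension of $\Spec_a(f)$, the family of monomials in the expansion of $f$ about the point $(a,\dots,a)$. The stronger inequality
\[
\VC(\supp(f))+\VC(\Spec_a(f))\ge n
\]
holds for all $n$ and all nonzero $f$ if and only if $a$ is not a root of a monic integer polynomial, and then the two families shatter complementary sets. Thus the Fourier version holds in characteristic zero and fails in every odd characteristic, and the real $p$-biased version fails exactly when $p$ is an algebraic integer.

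For every $a\ne0,1$, a spectrum of VC-dimension $d$ still forces $\VC(\supp(f))\ge n-O(d^2)$. Using a recent lower bound on teaching dimension, we show that this order is attained for finite fields and centers that depend on $d$. We also give a dichotomy for powers of a finite Abelian group and a sharp bound on the Fourier sparsity of Boolean functions.
\end{abstract}

\section{Introduction}

Let $\F$ be a field and let $a\in\F$. A function $f:\cube^n\to\F$ can be expanded in exactly one way as
\begin{equation}\label{eq:expansion}
f(x)=\sum_{S\subseteq[n]}c_S\,(x-a)^S,\qquad (x-a)^S:=\prod_{i\in S}(x_i-a).
\end{equation}
We call $\Spec_a(f):=\{S:c_S\ne0\}$ the \emph{spectrum of $f$ with center $a$}. The center $0$ gives the usual multilinear polynomial. The center $1/2$ gives the Fourier expansion, up to a rescaling of the basis, and we write $\Spec(f)$ for $\Spec_{1/2}(f)$. A real center $p\in(0,1)$ gives the $p$-biased Fourier expansion \cite[Section~8.4]{OD}. For every center, the largest size of a member of the spectrum is the degree $\deg_\F(f)$.

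A family $\cB\subseteq2^{[n]}$ \emph{shatters} a set $T$ if every subset of $T$ is a \emph{trace} $B\cap T$ with $B\in\cB$, and $\VC(\cB)$ is the largest size of a shattered set. Points of the cube are regarded as subsets of $[n]$, and $\VC(f)$ stands for $\VC(\supp(f))$. Chang and Fang \cite[Theorem~1.2]{CF} showed that the support of a nonzero $f$ shatters the complement of each of its monomials of maximum degree. Hence
\begin{equation}\label{eq:CF}
\VC(f)+\deg_\F(f)\ge n .
\end{equation}

This inequality measures the support by what it shatters, but measures the spectrum by its largest member. We always have $\VC(\Spec_a(f))\le\deg_\F(f)$, and the two sides can be $1$ and $n$. This suggests the following question.

\begin{problem}\label{prob:main}
For which fields and centers can $\deg_\F(f)$ be replaced by $\VC(\Spec_a(f))$ in \eqref{eq:CF}?
\end{problem}

The answer is arithmetic. Call $a\in\F$ \emph{integral} if it is a root of a monic polynomial with integer coefficients. In characteristic zero these elements are the algebraic integers, and in characteristic $p$ they are the elements algebraic over $\F_p$. For $T\subseteq[n]$ and $z\in\cube^{T^c}$, let $f_z:\cube^T\to\F$ be obtained by fixing the coordinates outside $T$ to $z$.

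\begin{theorem}\label{thm:main}
Let $\F$ be a field and let $a\in\F$.
\begin{enumerate}[(i)]
\item If $a$ is not integral, then for every nonzero $f:\cube^n\to\F$ there is $T\subseteq[n]$ such that $\Spec_a(f_z)=2^T$ for all $z\in\cube^{T^c}$. In particular, $\Spec_a(f)$ shatters $T$, $\supp(f)$ shatters $T^c$, and
\begin{equation}\label{eq:main}
\VC(f)+\VC(\Spec_a(f))\ge n .
\end{equation}
\item If $a$ is integral, then there is $\varepsilon=\varepsilon(\F,a)>0$ such that, for all sufficiently large $n$, some nonzero $f:\cube^n\to\F$ satisfies
\[
\VC(f)+\VC(\Spec_a(f))\le(1-\varepsilon)n .
\]
\end{enumerate}
\end{theorem}

Part (i) implies \eqref{eq:CF} over every field: adjoin an indeterminate and use it as the center. Most of our work goes into part (ii). For the standard expansions the theorem reads as follows.

\begin{corollary}[VC-dimension vs VC-dimension]\label{cor:fourier}
For the Fourier spectrum over a field of characteristic other than $2$, inequality \eqref{eq:main} holds for all $n$ and all nonzero $f$ if and only if the characteristic is zero. For the $p$-biased spectrum of real functions, it holds for all $n$ and all nonzero $f$ if and only if $p$ is not an algebraic integer.
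\end{corollary}

For example, \eqref{eq:main} holds for every rational bias and for $p=1/\sqrt2$, and it fails for $p=\sqrt2-1$.

\begin{remark}
The closest earlier result is \cite[Theorem~4.1]{CF}, which gives \eqref{eq:main} for $\{0,1\}$-valued $f$ and the real center $1/2$, by a parity argument. Our proof of (i) replaces parity by a valuation. The idea of proving an uncertainty principle by reduction modulo a prime comes from proofs of Chebotar\"ev's theorem on roots of unity \cite{Frenkel,GGI}. The restriction argument behind \eqref{eq:CF} also appears in the work of Moran and Rashtchian \cite[Lemma~3.1]{MR}. Our construction for (ii) starts from a ten-member family that Warmuth found in the study of teaching dimension; see \cite{DFSZ}.
\end{remark}

\medskip
\noindent\textbf{Arbitrary centers.}
At the centers $0$ and $1$, a single monomial is supported on a single point, so there is no uncertainty principle. At all other centers a weaker one survives, and we determine the best bound that is uniform in the field and the center.

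\begin{theorem}\label{thm:quadratic}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}[(i)]
\item If $a\in\F\setminus\{0,1\}$ and $f:\cube^n\to\F$ is nonzero with $\VC(\Spec_a(f))\le d$, then $\VC(f)\ge n-Cd^2$.
\item For every prime $p$ and every sufficiently large $d$, there are a finite field $\F$ of characteristic $p$, a center $a\in\F\setminus\{0,1\}$, an integer $n$ and a nonzero $f:\cube^n\to\F$ with $\VC(\Spec_a(f))\le d$ and $\VC(f)\le n-cd^2$.
\end{enumerate}
\end{theorem}

Part (i) follows quickly from a theorem of Hu, Wu, Li and Wang \cite{HWLW}. Part (ii) uses the matching lower bound from the recent preprint \cite{BCIM}; no other result of ours depends on that preprint. We also show that the dependence on $a\ne0,1$ disappears for pairs of families attaining the Sauer--Shelah bound (Theorem~\ref{thm:maximum}).

\medskip
\noindent\textbf{Product spaces and Fourier support.}
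Chang and Fang extended \eqref{eq:CF} to products of finite Abelian groups \cite[Corollary~3.4]{CF}. For a nontrivial group $G$, we prove that the degree can be replaced by the Daniely--Shalev-Shwartz dimension of the spectrum on all powers $G^n$ exactly when $|G|$ is a prime power (Theorem~\ref{thm:groups}). For $\{0,1\}$-valued $f$ with $\VC(\Spec(f))=d\ge1$, we obtain the sharp bound $|\Spec(f)|\le4^{d-1}+1$ (Theorem~\ref{thm:sparsity}).

\medskip
\noindent\textbf{Equality cases and organization.}
For $a\ne0,1$ and $1\le d\le n$, equality holds in \eqref{eq:main} for a function of degree $n$ whose spectrum has VC-dimension $d$. For these functions \eqref{eq:CF} gives no information.

Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}. Section~\ref{sec:VC} treats arbitrary centers, maximum families and Abelian groups. Section~\ref{sec:fourier} concerns Boolean functions, and Section~\ref{sec:equality} gives the equality examples and an open problem.

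\section{Proof of the main theorem}\label{sec:proof}

We shall use several times that, for $R\subseteq T$, the coefficient of $(x-a)^R$ in $f_z$ is
\begin{equation}\label{eq:fiber}
\sum_{S:\,S\cap T=R}c_S\,(z-a)^{S\setminus T}.
\end{equation}

\subsection{Non-integral centers}

A \emph{valuation ring} of $\F$ is a subring $\cO$ containing $y$ or $1/y$ for each $y\in\F^\times$. It has a unique maximal ideal $\m$. The intersection of all valuation rings of $\F$ is the set of integral elements \cite[Corollary~5.22]{AM}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose a valuation ring $\cO$ with $a\notin\cO$, so that $1/a\in\m$. After dividing $f$ by a suitable one of its values, we may assume that all values lie in $\cO$ and that one of them is $1$. Write $f=\sum_Ub_Ux^U$. The $b_U$ are integer combinations of the values, and conversely. Hence they lie in $\cO$, and not all of them lie in $\m$. Let $T$ be maximal under inclusion with $b_T\notin\m$.

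Fix $z\in\cube^{T^c}$ and write $f_z=\sum_{U\subseteq T}g_Ux^U$. Then $g_U\in\cO$, and $g_T\equiv b_T\pmod\m$ by maximality. For $R\subseteq T$, the coefficient of $(x-a)^R$ in $f_z$ is
\[
\sum_{R\subseteq U\subseteq T}g_U\,a^{|U\setminus R|}
=a^{|T\setminus R|}\Bigl(g_T+\sum_{R\subseteq U\subsetneq T}g_U\,a^{-|T\setminus U|}\Bigr).
\]
The expression in parentheses is congruent to $b_T$ modulo $\m$, so it is nonzero. Thus $\Spec_a(f_z)=2^T$. Since no $f_z$ is zero, $\supp(f)$ shatters $T^c$. By \eqref{eq:fiber}, $\Spec_a(f)$ shatters $T$.
\end{proof}

\begin{remark}
The proof also contains the structural theorem of \cite{CF}. Given $f$ over $\F$, work over $\F(t)$ with $a=t$, and let $\cO$ consist of the rational functions of degree at most $0$. Nonzero elements of $\F$ are units of $\cO$, so $T$ may be any maximal monomial of $f$.
\end{remark}

\subsection{From polynomials to functions on the cube}

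For a multilinear polynomial $P$ over a field $K$, let $\mon(P)$ be the family of its monomials, viewed as sets of variables. Let $\Gamma$ be a subgroup of $K^\times$. We say that $P$ is \emph{$(\Gamma,k)$-vanishing} if $P\ne0$ and, for every set $S$ of at most $k$ variables, some assignment of values from $\Gamma$ to the variables outside $S$ turns $P$ into the zero polynomial. Such a polynomial has more than $k$ variables.

For $a\ne0,1$ we put $q:=1-1/a$ and write $\langle q\rangle$ for the multiplicative group generated by $q$. Note that
\begin{equation}\label{eq:q}
q^x=-(x-a)/a\qquad\text{for }x\in\cube.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $a\in\F\setminus\{0,1\}$, and let $P$ be a $(\langle q\rangle,k)$-vanishing polynomial over an extension $K$ of $\F$. Then, for some $n$, there is a nonzero $f:\cube^n\to\F$ with
\[
\VC(\Spec_a(f))\le\VC(\mon(P)),\qquad \VC(f)\le n-k-1 .
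\]
\end{lemma}

\begin{proof}
Fix one assignment for each $S$, and take $M\ge1$ such that all the assigned values are of the form $q^e$ with $|e|\le M$. For each variable $v$ of $P$, introduce a block of Boolean coordinates $x_{v,1},\dots,x_{v,2M}$ and substitute
\[
v=q^{-M+x_{v,1}+\dots+x_{v,2M}}.
\]
This gives $g:\cube^n\to K$. By \eqref{eq:q}, $\Spec_a(g)$ arises from $\mon(P)$ by repeating each coordinate $2M$ times. So $g\ne0$, and $\VC(\Spec_a(g))=\VC(\mon(P))$.

Any $k$ Boolean coordinates meet at most $k$ blocks. The other blocks can be fixed so that $g$ vanishes identically, and hence $\supp(g)$ does not shatter the complement of these $k$ coordinates. Therefore $\VC(g)\le n-k-1$. Finally, compose $g$ with an $\F$-linear map $K\to\F$ that is nonzero on some value of $g$. Since $a\in\F$, this can only shrink the support and the spectrum.
\end{proof}

We construct a suitable $P$ in two steps. We first allow the assigned values to be units of a ring of integral elements, and then simulate these units by powers of $q$.

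\subsection{A polynomial in ten variables}

\begin{lemma}\label{lem:ten}
Let $K$ be algebraically closed. There are an integral $\tau\in K$ and a polynomial $P$ over $K$ in ten variables such that $\VC(\mon(P))\le2$ and $P$ is $(R^\times,2)$-vanishing, where $R$ is the subring of $K$ generated by $\tau$.
\end{lemma}

\begin{proof}
Warmuth's family $\cW$ consists of the following ten subsets of $\Z_5$:
\[
E_j=\{j-2,j+2\},\qquad D_j=\{j-2,j,j+2\}\qquad(j\in\Z_5).
\]
A triple of consecutive elements lies in no member of $\cW$. Every other triple is some $D_j$, and $D_j$ meets every member. Hence $\VC(\cW)\le2$.

Let $Q_0=\sum_{B\in\cW}c_Bu^B$, where the $c_B$ are indeterminates. A \emph{binomial} will mean a sum or difference of two distinct monomials in the $c_B$. Let $\Omega$ be the multiplicative group of rational functions generated by $-1$, the $c_B$ and the binomials. For a pair $J\subseteq\Z_5$, regard $Q_0$ as a polynomial in $(u_j)_{j\in J}$. It has four coefficients, which are polynomials in the other three variables. We claim that any three of these coefficients have a common zero in $\Omega^3$.

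The family $\cW$ is invariant under rotations and under $B\mapsto\Z_5\setminus2B$, and the underlying permutations generate a group that is transitive on pairs. Complementation inverts the variables and multiplies by a monomial, which does not affect the claim. So we may take $J=\{2,3\}$. With $(x,y,z)=(u_4,u_0,u_1)$ and the $c_B$ renumbered, the coefficients are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
trace on $J$ & members & coefficient\\
\midrule
$\{2,3\}$ & $E_0,D_0$ & $F_1=c_1+c_2y$\\
$\emptyset$ & $E_2,E_3$ & $F_2=c_3xy+c_4yz$\\
$\{2\}$ & $E_4,D_4,D_2$ & $F_3=c_5z+c_6xz+c_7xy$\\
$\{3\}$ & $E_1,D_1,D_3$ & $F_4=c_8x+c_9xz+c_{10}yz$\\
\bottomrule
\end{tabular}
\end{center}
A common zero of $F_1,F_2,F_3$ is
\[
x=-\frac{c_2c_3c_5+c_1c_4c_7}{c_2c_3c_6},\qquad y=-\frac{c_1}{c_2},\qquad z=-\frac{c_3}{c_4}\,x,
\]
and the case of $F_1,F_2,F_4$ follows by exchanging $x$ and $z$. For $F_2,F_3,F_4$, put $z=-c_3x/c_4$. The equations $F_3/z=F_4/x=0$ become
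\[
c_5+c_6x-\frac{c_4c_7}{c_3}\,y=0,\qquad
c_8-\frac{c_3c_9}{c_4}\,x-\frac{c_3c_{10}}{c_4}\,y=0 .
\]
For $F_1,F_3,F_4$, put $y=-c_1/c_2$. Dividing $F_3$ and $F_4$ by $xz$ gives
\[
c_6+c_5x^{-1}-\frac{c_1c_7}{c_2}\,z^{-1}=0,\qquad
c_9-\frac{c_1c_{10}}{c_2}\,x^{-1}+c_8z^{-1}=0 .
\]
These are linear systems in $(x,y)$ and in $(x^{-1},z^{-1})$, respectively. In each, the six entries of the augmented matrix are signed Laurent monomials, and each entry contains a different one of $c_5,\dots,c_{10}$. Thus all $2\times2$ minors lie in $\Omega$, and Cramer's rule proves the claim.

Next we specialize the $c_B$. This step is an easy case of Skolem's observation that primitive polynomials take unit values at algebraic integers. Only finitely many binomials occur in the chosen zeros. Substitute $c_B=t^{e_B}$, with positive exponents for which the two terms of each of these binomials have different degrees. Let $\Phi(t)\in\Z[t]$ be the product of $t$ and all these binomials. It is nonconstant and has leading coefficient $\pm1$. Choose $\tau\in K$ with $\Phi(\tau)=1$. Then $\tau$ is integral, and every factor of $\Phi(\tau)$ is a unit of $R$. So at $t=\tau$ the $c_B$ and all coordinates of the chosen zeros lie in $R^\times$.

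Now let $Q=\sum_{B\in\cW}c_Bu^{B\triangle E_0}$, which is $Q_0$ with $u_2,u_3$ inverted and the result multiplied by $u_2u_3$. By the claim, for each pair $J$ we can assign units of $R$ to the other three variables so that $Q$ becomes constant. Set
\[
P(u,u')=Q(u)-Q(u').
\]
This polynomial is nonzero. Given at most two of its variables, choose a pair $J$ containing their indices and use the assignment for $J$ on both $u$ and $u'$. Then $P$ becomes zero. Finally, no monomial of $P$ involves both $u$ and $u'$, so a shattered set lies within one of the two groups. The traces on that group belong to $\{B\triangle E_0:B\in\cW\}$, a family that contains $\emptyset$ and has VC-dimension at most $2$.
\end{proof}

\subsection{Integral centers}

The integrality of $a$ is used in the next lemma.

\begin{lemma}\label{lem:gadget}
Let $a,\tau\in K$ be integral, with $a\ne0,1$. Let $R$ be the subring generated by $\tau$, and let $Z\subseteq R^\times$ be finite. There are nonzero multilinear polynomials $\alpha,\beta$ over $K$, in a common set of variables, with the following properties.
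\begin{enumerate}[(a)]
\item The families $\mon(\alpha)$ and $\mon(\beta)$ are disjoint. Each has VC-dimension at most $1$, and their union has VC-dimension at most $2$.
\item Some assignment from $\langle q\rangle$ to all the variables gives $\alpha=\beta=0$.
\item For each variable and each $\phi\in Z$, some assignment from $\langle q\rangle$ to the other variables gives $\beta=\phi\alpha$ identically.
\end{enumerate}
\end{lemma}

\begin{proof}
Dividing a monic equation for $a$ by a power of $a$ shows that $a$ is an integer polynomial in $1/a=1-q$. Let $1,\tau,\dots,\tau^{r-1}$ generate $R$ as an additive group. Each $\rho\in R$ equals $(1-q)a\rho$, so it is an integer combination of elements $\tau^l(q^e-q^{e+1})$ with $l<r$. Padding with terms $\tau^l(1-1)$, we obtain for all large $N$ a representation
\begin{equation}\label{eq:rep}
\rho=\sum_{l=0}^{r-1}\sum_{j=1}^{N}\tau^l(y_{l,j}-y'_{l,j}),\qquad y_{l,j},\,y'_{l,j}\in\langle q\rangle .
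\end{equation}
Fix an $N$ that works for all $\rho=\pm\phi^{\pm1}\tau^l$ with $\phi\in Z\cup\{1\}$ and $l<r$. Let $\lambda_1,\dots,\lambda_L$ consist of $N+1$ pairs $(\tau^l,-\tau^l)$ for each $l<r$. Put $\lambda_0=0$ and $\ell(v)=\sum_{j=0}^L\lambda_jv_j$.

For every $0\le i\le L$ and $\phi\in Z$, each of the equations
\begin{equation}\label{eq:solve}
\ell(v)=\phi\lambda_i,\qquad \ell(v)=\phi^{-1}\lambda_i,\qquad \sum_{j\ne i}\lambda_jv_j=0
\end{equation}
has a solution with entries in $\langle q\rangle$. For $i=0$, take all entries equal to $1$. For $i\ge1$, set aside one pair for each $l$, including the pair that contains the index $i$, and give the variables of these pairs the value $1$. Then apply \eqref{eq:rep} to the remaining pairs, with $\rho=\phi\lambda_i$, $\phi^{-1}\lambda_i$ or $\lambda_i$, respectively.

Define
\[
\alpha=\ell(v)\,w_0w_1\cdots w_L,\qquad \beta=\ell(w)\,v_0v_1\cdots v_L .
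\]
A monomial of $\alpha$ contains exactly one $v_j$ and all the $w_j$, and the reverse holds for $\beta$. So the two families are disjoint and have VC-dimension at most $1$. Their union has no empty trace on $\{v_i,w_j\}$, and it has no trace of size two on three $v$'s or on three $w$'s. This proves (a). Setting every variable to $1$ proves (b).

For (c), suppose that the free variable is $v_i$. By \eqref{eq:solve}, choose $(v_j)_{j\ne i}$ with $\sum_{j\ne i}\lambda_jv_j=0$, and choose $w_1,\dots,w_L$ with $\ell(w)=\phi\lambda_i$. Put $\gamma=\prod_{j\ne i}v_j$. Since $w_0$ does not occur in $\ell(w)$, we may choose it so that $w_0\cdots w_L=\gamma$. Then $\alpha=\lambda_i\gamma v_i$ and $\beta=\phi\lambda_i\gamma v_i$. If the free variable is $w_i$, exchange $v$ and $w$ and use $\phi^{-1}$.
\end{proof}

\begin{proposition}\label{prop:twelve}
Let $K$ be algebraically closed and let $a\in K\setminus\{0,1\}$ be integral. There is a $(\langle q\rangle,12)$-vanishing polynomial $\widetilde P$ over $K$ with $\VC(\mon(\widetilde P))\le12$.
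\end{proposition}

\begin{proof}
Take $P=\sum_{B\subseteq[10]}p_Bu^B$ from Lemma~\ref{lem:ten}, and let $Z$ be the set of units used in its assignments. Let $(\alpha_j,\beta_j)$, $j\in[10]$, be copies of the pair from Lemma~\ref{lem:gadget} on disjoint blocks of variables, and put
\[
\widetilde P=\sum_Bp_B\prod_{j\in B}\beta_j\prod_{j\notin B}\alpha_j .
\]
By (a), different sets $B$ contribute disjoint families of monomials, so $\widetilde P\ne0$. For a set $S$ of variables, let $S_j$ be its part in block $j$.

Suppose that $\mon(\widetilde P)$ shatters $S$. By (a), every $|S_j|$ is at most $2$. Assume that $|S_j|=2$ for all $j$ in some three-element set $I$, and choose $\sigma\subseteq I$ that is not a trace of $\mon(P)$ on $I$. For $j\in\sigma$ choose a subset of $S_j$ that is not a trace of $\mon(\alpha_j)$, and for $j\in I\setminus\sigma$ choose one that is not a trace of $\mon(\beta_j)$. A monomial of $\widetilde P$ with these three traces would come from some $B\in\mon(P)$ with $B\cap I=\sigma$, a contradiction. So at most two blocks have $|S_j|=2$, and $|S|\le12$.

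Now let $S$ be any set of at most $12$ variables. If some $S_j$ is empty, then (b) applied to block $j$ makes $\widetilde P$ zero. Otherwise $J=\{j:|S_j|\ge2\}$ has at most two elements. Let $(z_j)_{j\notin J}$ be the assignment that makes $P$ zero. For each $j\notin J$, use (c) to arrange that $\beta_j=z_j\alpha_j$. Then
\[
\widetilde P=\prod_{j\notin J}\alpha_j\cdot\sum_{\sigma\subseteq J}\Bigl(\sum_{B:\,B\cap J=\sigma}p_Bz^{B\setminus J}\Bigr)\prod_{j\in\sigma}\beta_j\prod_{j\in J\setminus\sigma}\alpha_j=0,
\]
because every inner sum vanishes. In both cases, any variables outside $S$ that are still unassigned receive the value $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
There is a nonzero $f_0:\cube^{n_0}\to\F$ with $\VC(f_0)+\VC(\Spec_a(f_0))\le n_0-1$. For $a\in\{0,1\}$, take $n_0=1$ and $f_0=x_1-a$. Otherwise apply Proposition~\ref{prop:twelve} over an algebraic closure of $\F$, followed by Lemma~\ref{lem:transfer}.

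Let $f$ be the product of $\lfloor n/n_0\rfloor$ copies of $f_0$ on disjoint blocks of $[n]$. Its support and its spectrum are Cartesian products, and VC-dimension is additive on such products. Each unused coordinate contributes $1$ to $\VC(f)$ and $0$ to $\VC(\Spec_a(f))$. The sum of the two dimensions is therefore at most $n-\lfloor n/n_0\rfloor$, and we may take $\varepsilon=1/(2n_0)$.
\end{proof}

\section{Consequences for VC theory and product spaces}\label{sec:VC}

\subsection{A quadratic bound at arbitrary centers}

The \emph{fibers} of a nonempty family $\cB$ over $T$ are its nonempty subfamilies of the form $\{B\in\cB:B\cap T=R\}$. The \emph{minimum teaching dimension} $\TD(\cB)$ is the least size of a set over which some fiber has exactly one member. Passing to a fiber over $T$ lowers $\TD$ by at most $|T|$. We use the following results, in which $C,c_0,C_0$ are positive absolute constants.
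\begin{enumerate}[(A)]
\item If $\VC(\cB)\le d$, then $\TD(\cB)\le Cd^2$ \cite{HWLW}.
\item For every sufficiently large $d$, some finite family has $\VC(\cB)=d$ and $\TD(\cB)\ge c_0d^2$ \cite{BCIM}; see also \cite{RTD1}.
\item If a family on $t$ points has VC-dimension at most $d$, where $d\ge1$, then some set of at most $C_0d$ points meets all its members of size greater than $t/4$. This is the $\varepsilon$-net theorem \cite{BEHW}.
\end{enumerate}

We need to know that the fibers of the family in (B) are very large. The next lemma gives this by the weighting of Littlestone and Warmuth \cite{LW}. For a related bound in terms of Littlestone dimension, see \cite[Appendix~B]{RTD2}.

\begin{lemma}\label{lem:large}
Let $d,t\ge1$ be integers. If $\VC(\cB)\le d$ and $\TD(\cB)>2t$, then $|\cB|\ge(10/9)^{t\lfloor t/(C_0d)\rfloor}$.
\end{lemma}

\begin{proof}
We show that if $\cC\subseteq\cB$ and $\TD(\cC)>t$, then $\cC$ has a fiber of size at most $(9/10)^t|\cC|$ over at most $C_0d$ coordinates. This can be applied $\lfloor t/(C_0d)\rfloor$ times in succession, starting from $\cB$, and the lemma follows.

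We choose $t$ coordinates one at a time and give each a label in $\cube$, keeping at least one member of $\cC$ consistent with all the labels. A member that disagrees with $m$ of the current labels has weight $2^{-m}$. Since $\TD(\cC)>t$, at each step at least two members are consistent with all the labels. Choose a coordinate on which two such members differ, and label it so that the members that disagree with the new label carry at least half of the total weight. The total weight is then multiplied by at most $3/4$.

At the end, at most $2^{t/4}(3/4)^t|\cC|\le(9/10)^t|\cC|$ members disagree with at most $t/4$ labels. The sets of disagreements form a family of VC-dimension at most $d$ on the $t$ chosen coordinates. By (C), there are at most $C_0d$ labels such that every other member disagrees with one of them. The members consistent with these labels form the required fiber.
\end{proof}

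\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
For (i), apply (A) to $\Spec_a(f)$. We obtain $R\subseteq T$ with $|T|\le Cd^2$ such that exactly one member of the spectrum contributes to \eqref{eq:fiber}. Its contribution is nonzero for every $z$, since $a\ne0,1$. Hence $\supp(f)$ shatters $T^c$.

For (ii), take $\cB$ from (B) and put $t=\lfloor c_0d^2/4\rfloor$. By Lemma~\ref{lem:large}, each fiber of $\cB$ over at most $t$ coordinates has $2^{\Omega(d^3)}$ members. Suppose that its affine span over $\mathbb Q$ has dimension $r$. Then the projection to some $r$ coordinates is injective on the fiber, so by the Sauer--Shelah lemma the fiber has at most $(r+1)^d$ members. Thus $r\ge2^{\Omega(d^2)}$. For a small absolute constant $c>0$ and $k=\lceil cd^2\rceil$, every fiber over at most $k$ coordinates therefore has affine dimension at least $2^k$.

Let $K$ be an algebraic closure of $\F_p$, and for $\gamma\in K^{\cB}$ let $P_\gamma=\sum_{B\in\cB}\gamma_Bu^B$. Fix $S$ with $|S|\le k$, put $s=|S^c|$, and let $\cC_1,\dots,\cC_m$ be the fibers over $S$. Assigning $z\in(K^\times)^{S^c}$ turns $P_\gamma$ into zero precisely when
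\begin{equation}\label{eq:system}
\sum_{B\in\cC_j}\gamma_B\,z^{B\setminus S}=0\qquad(1\le j\le m).
\end{equation}
Each equation can be solved for one coefficient that occurs in no other equation. So the solutions $(\gamma,z)$ form an irreducible variety $Y$ of dimension $|\cB|+s-m$.

Since $m\le2^k$, we can choose $B_j,B_j'\in\cC_j$ successively so that the vectors $\mathbf 1_{B_j}-\mathbf 1_{B_j'}$ are linearly independent over $\mathbb Q$. Let $\gamma^*$ be $1$ on the $B_j$, $-1$ on the $B'_j$, and $0$ elsewhere. For $\gamma=\gamma^*$, the system \eqref{eq:system} defines a subgroup of $(K^\times)^{S^c}$ of dimension $s-m$. Every nonempty fiber of the projection $Y\to K^{\cB}$ has dimension at least $\dim Y$ minus the dimension of the closure of the image. Hence the image is dense, and so it contains a nonempty Zariski-open set; see \cite[Chapter~1]{Sha}.

Intersecting these open sets over all $S$, we find $\gamma\ne0$ for which $P_\gamma$ is $(K^\times,k)$-vanishing. The coefficients and the assigned values lie in a finite field $\F$ with more than two elements. Let $q$ generate $\F^\times$, and apply Lemma~\ref{lem:transfer} with $a=1/(1-q)$.
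\end{proof}

\subsection{Maximum families}

A family is \emph{maximum of dimension $d$} if it has VC-dimension $d$ and exactly $\sum_{i\le d}\binom ni$ members. Such a family contains a subcube with free coordinates $S$ whenever $|S|\le d$, and for $d<n$ its complement in $2^{[n]}$ is maximum of dimension $n-d-1$ \cite{GW}. The next theorem shows that, for $a\ne0,1$, the spectrum and the support of a nonzero function cannot lie in maximum families of dimensions $d$ and $n-d-1$, even if $a$ is integral.

\begin{theorem}\label{thm:maximum}
Let $\cA,\cB\subseteq2^{[n]}$ be maximum of the same dimension $d$. In $\Z[q_1,\dots,q_n]$, the determinant
\[
\Delta=\det\Bigl(\prod_{i\in A\cap B}q_i\Bigr)_{A\in\cA,\,B\in\cB}
\]
is, up to sign, a product of powers of the $q_i$ and the $q_i-1$. Consequently, over any field and for any $a\ne0,1$, a nonzero $f$ with $\Spec_a(f)\subseteq\cB$ cannot vanish on all of $\cA$.
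\end{theorem}

\begin{proof}
Let $\Lambda$ be the ring obtained from $\Z[q_1,\dots,q_n]$ by inverting all $q_i$ and $q_i-1$. For $|S|\le d$, choose $Z_S\subseteq S^c$ with $Z_S\cup U\in\cA$ for all $U\subseteq S$. Taking alternating sums of these rows, we see that the $\Lambda$-span of the rows contains
\begin{equation}\label{eq:row}
B\longmapsto h(B\cap S)\prod_{j\in Z_S\cap B}q_j
\end{equation}
for every function $h:2^S\to\Z$.

Fix $i\in[n]$. For each $U$ with $|U|\le d$ we choose a vector in this span that does not involve $q_i$. If $|U\cup\{i\}|\le d$, use \eqref{eq:row} with $S=U\cup\{i\}$ and with $h$ the indicator of $U\subseteq B$. Otherwise $\cB$ does not shatter $U\cup\{i\}$, so for some $\sigma\subseteq U$ all members with $B\cap U=\sigma$ agree on $i$. In this case use \eqref{eq:row} with $S=U$ and with $h$ the indicator of $B\cap U=\sigma$, and divide by the common power of $q_i$.

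The determinant $\Delta_i$ of the chosen vectors is an integer polynomial not involving $q_i$, and it is divisible by $\Delta$ in $\Lambda$. At $q_1=\dots=q_n=1$, the vector for $U$ is $\pm x^U$ plus monomials of lower degree, viewed as a function on $\cB$. The monomials of degree at most $d$ span the functions on $\cB$ over every field \cite[Lemma~3.1]{MR}. Hence $\Delta_i(1,\dots,1)=\pm1$, and in particular $\Delta\ne0$.

An irreducible factor of $\Delta$ other than $\pm q_j$ and $\pm(q_j-1)$ would divide every $\Delta_i$. It would therefore involve no variable, and so it would be a prime dividing $\pm1$. This is impossible. The last assertion follows from \eqref{eq:q} on setting every $q_i$ equal to $q$.
\end{proof}

\subsection{Finite Abelian groups}

Let $G$ be a finite Abelian group. For $f:G^n\to\C$, write $f=\sum_\chi c_\chi\chi$ with $\chi\in\widehat G^n$, and let $\Spec(f)=\{\chi:c_\chi\ne0\}$. As in \cite{CF}, $\pdim(\supp(f))$ is the largest size of a set $T$ such that $\supp(f)$ projects onto $G^T$.

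A \emph{pseudo-cube} on $T$ is a nonempty subset of $\widehat G^T$ in which every point has, for each $i\in T$, a neighbor differing from it in coordinate $i$ alone. The dimension $\DS(\Spec(f))$ of Daniely and Shalev-Shwartz \cite{DS} is the largest size of a set $T$ such that the projection of $\Spec(f)$ to $T$ contains a pseudo-cube. A point of a pseudo-cube with the most nontrivial coordinates has no trivial coordinate. So $\DS(\Spec(f))$ is at most the Fourier degree of $f$.

\begin{theorem}\label{thm:groups}
Let $G$ be a nontrivial finite Abelian group. The inequality
\[
\pdim(\supp(f))+\DS(\Spec(f))\ge n
\]
holds for all $n$ and all nonzero $f:G^n\to\C$ if and only if $|G|$ is a prime power.
\end{theorem}

\begin{proof}
Let $|G|$ be a power of $p$, and take a valuation ring $\cO$ of $\C$ with $1/p\notin\cO$. Its residue field has characteristic $p$, so all character values are congruent to $1$ modulo $\m$. Scale $f$ so that the $c_\chi$ lie in $\cO$ and not all in $\m$. For $T\subseteq[n]$ and $\psi\in\widehat G^T$, put
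\[
\mu_T(\psi)=\sum_{\chi:\,\chi_T=\psi}c_\chi\pmod\m .
\]
Since $\mu_{[n]}\ne0$, there is a minimal $T$ with $\mu_T\ne0$. By minimality, $\mu_T$ sums to zero along every coordinate line. Its support is therefore a pseudo-cube, and it lies in the projection of $\Spec(f)$. If $\mu_T(\psi)\ne0$, then for each $z\in G^{T^c}$ the coefficient of $\psi$ in $f_z$ reduces to $\mu_T(\psi)$, so $f_z\ne0$. Thus $\supp(f)$ projects onto $G^{T^c}$.

If $|G|$ is not a prime power, then $G$ has a character $\chi$ whose order $m$ is a product of two distinct primes. Let $q=e^{2\pi i/m}$. The $m$th cyclotomic polynomial takes the value $1$ at $1$, so $a=1/(1-q)$ is an algebraic integer. Take $\widetilde P$ from Proposition~\ref{prop:twelve} and set $f(x)=\widetilde P(\chi(x_1),\dots,\chi(x_n))$. Since $\chi(G)=\langle q\rangle$, we have $\pdim(\supp(f))\le n-13$. The spectrum is a copy of $\mon(\widetilde P)$ in $\{1,\chi\}^n$. Over two symbols every pseudo-cube is a full cube, so $\DS(\Spec(f))\le12$.
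\end{proof}

\section{Fourier support of Boolean functions}\label{sec:fourier}

For $f:\cube^n\to\cube$, write $f(x)=\sum_S\hat f(S)(-1)^{\sum_{i\in S}x_i}$ over the reals. It is classical that the Fourier coefficients are integer multiples of $2^{-\deg(f)}$; see \cite[Chapter~1]{OD}. Here too the degree can be replaced by the VC-dimension of the spectrum.

\begin{theorem}\label{thm:sparsity}
Let $f:\cube^n\to\cube$ satisfy $\VC(\Spec(f))=d\ge1$. Then $2^d\hat f(S)\in\Z$ for all $S$, and
\[
|\Spec(f)|\le4^{d-1}+1 .
\]
For every $d\ge1$, equality is attained when $n=d-1+2^{d-1}$.
\end{theorem}

\begin{proof}
Put $\nu(T)=\sum_{S\supseteq T}\hat f(S)$. If $|T|\le d$, then
\[
\nu(T)=2^{-|T|}\sum_{U\subseteq T}(-1)^{|U|}f(\mathbf 1_U)\in2^{-d}\Z .
\]
If $|T|>d$, some $R\subseteq T$ is not a trace of $\Spec(f)$ on $T$. As in \cite[Lemma~3.1]{MR}, the missing trace gives a relation
\[
0=\sum_{S:\,S\cap T=R}\hat f(S)=\sum_{R\subseteq U\subseteq T}(-1)^{|U\setminus R|}\nu(U).
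\]
By induction on $|T|$, all $\nu(T)$ lie in $2^{-d}\Z$, and by M\"obius inversion so do all $\hat f(S)$. Parseval's identity gives $\sum_{S\ne\emptyset}\hat f(S)^2\le1/4$, so the spectrum has at most $4^{d-1}$ nonempty members.

For equality, take the address function $f(x,y)=y_x$ with $d-1$ address bits and $2^{d-1}$ data bits. Its spectrum consists of $\emptyset$ and all sets containing exactly one data bit. This family has $4^{d-1}+1$ members and VC-dimension $d$.
\end{proof}

\begin{remark}
The coefficient of $x^T$ in the real multilinear polynomial of $f$ is $(-2)^{|T|}\nu(T)$, which is even when $|T|>d$. So Theorem~\ref{thm:sparsity} also implies the inequality $\VC(\Spec(f))\ge\deg_{\F_2}(f)$ of \cite[Theorem~4.1]{CF}.
\end{remark}

\section{Equality cases and an open problem}\label{sec:equality}

For non-integral $a$, every equality case of \eqref{eq:CF} is an equality case of \eqref{eq:main}. There are further ones. Let $a\ne0,1$, partition $[n]$ into nonempty blocks $I_1,\dots,I_d$, and put
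\[
f(x)=\prod_{j=1}^d\Bigl(q^{\sum_{i\in I_j}x_i}-1\Bigr).
\]
By \eqref{eq:q}, the spectrum consists of all unions of blocks. Hence $\deg_\F(f)=n$ and $\VC(\Spec_a(f))=d$. The $j$th factor vanishes at the origin of $\cube^{I_j}$ but not at both ends of any edge, so its support has VC-dimension $|I_j|-1$. Therefore $\VC(f)=n-d$.

Let $\kappa_{\F,a}(d)$ be the largest value of $n-\VC(f)$, over all $n$ and all nonzero $f:\cube^n\to\F$ with $\VC(\Spec_a(f))\le d$. These examples and Theorem~\ref{thm:main}(i) show that $\kappa_{\F,a}(d)=d$ for non-integral $a$. For integral $a\ne0,1$, products of the function obtained from Proposition~\ref{prop:twelve}, together with Theorem~\ref{thm:quadratic}(i), give
\[
13\lfloor d/12\rfloor\le\kappa_{\F,a}(d)\le Cd^2 .
\]
The field and the center in Theorem~\ref{thm:quadratic}(ii) vary with $d$, so the order of growth at a fixed integral center remains open.

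\begin{problem}
Is $\kappa_{\F,a}(d)=\Theta(d^2)$ for every fixed integral $a\ne0,1$? In particular, is this true for the Fourier spectrum over $\F_3$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{AM} M.~F. Atiyah and I.~G. Macdonald. \emph{Introduction to Commutative Algebra}. Addison-Wesley, 1969.

\bibitem{BCIM} F.~Benevides, A.~da Cunha, A.~Ibiapina, and R.~Fernandes Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36(4):929--965, 1989.

\bibitem{CF} F.~Chang and Y.~Fang. VC-dimension vs degree: An uncertainty principle for Boolean functions. arXiv:2510.13705, 2025.

\bibitem{DS} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{Proc. COLT}, 2014.

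\bibitem{DFSZ} T.~Doliwa, G.~Fan, H.~U. Simon, and S.~Zilles. Recursive teaching dimension, VC-dimension and sample compression. \emph{J. Mach. Learn. Res.}, 15:3107--3131, 2014.

\bibitem{Frenkel} P.~E. Frenkel. Simple proof of Chebotarev's theorem on roots of unity. arXiv:math/0312398, 2003.

\bibitem{GW} B.~G\"artner and E.~Welzl. Vapnik--Chervonenkis dimension and (pseudo-)hyperplane arrangements. \emph{Discrete Comput. Geom.}, 12:399--432, 1994.

\bibitem{GGI} D.~Goldstein, R.~M. Guralnick, and I.~M. Isaacs. Inequalities for finite group permutation modules. \emph{Trans. Amer. Math. Soc.}, 357:4017--4042, 2005.

\bibitem{HWLW} L.~Hu, R.~Wu, T.~Li, and L.~Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. In \emph{Proc. COLT}, 2017.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.}, 108(2):212--261, 1994.

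\bibitem{MR} S.~Moran and C.~Rashtchian. Shattered sets and the Hilbert function. arXiv:1511.08245, 2015.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Sha} I.~R. Shafarevich. \emph{Basic Algebraic Geometry 1}. Springer, third edition, 2013.

\bibitem{RTD1} Quadratic lower bound for recursive teaching dimension of finite VC classes. Preprint, arXiv:2612.20212, 2026.

\bibitem{RTD2} Refuting the RTD, NCTD, and stable sample compression conjectures. Preprint, arXiv:2612.23478, 2026.

\end{thebibliography}
\end{document}
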